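# A CONTRACTING MARKOV CHAIN WITH NO SUPERSTABLE REPRESENTATION

Claude

*Autonomous unpublished manuscript*

A Markov chain generated by independent random maps is superstable if it has an invariant law and trajectories exposed to the same maps merge exponentially fast. Burton and Faris showed that superstability with exponential rate gives exponential convergence in the Wasserstein metric. We show that the converse fails even when the chain is a contraction and the maps may be chosen freely. There is a chain on a compact metric space in which any two states can be coupled so that their distance is surely halved. Yet for every choice of i.i.d. measurable maps generating the chain, or any power of it, almost every pair of trajectories fails to merge. On a compact space of finite doubling dimension, by contrast, some power of every contraction has a superstable representation. A finite version of the example mixes in $O(n\log n)$ steps by a contracting coupling, while coupling from the past takes time exponential in $n$ for every one-step update rule.

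**1. Introduction.** A Markov chain can forget its initial state in two senses. Its distribution may cease to depend on that state. More strongly, the state itself may come to be determined by the random environment. Burton and Faris [3] proved the stronger property for their self-organizing cluster process. They then obtained the weaker one from a general theorem, valid on any bounded separable metric space.

The stronger property depends on how the chain is generated. Every chain can be generated by random maps if, as in [3], the maps are allowed to be discontinuous, and usually this can be done in many ways.

DEFINITION 1. A *representation* of a transition kernel $P$ is a sequence of maps $F_t=f(\cdot,U_t)$, with $f$ measurable and the $U_t$ i.i.d., such that $F_tx$ has law $P(x,\cdot)$ for every state $x$. The *trajectories* from $x$ and $y$ are $X_t=F_t\cdots F_1x$ and $Y_t=F_t\cdots F_1y$.

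We ask whether the general theorem of [3] can be improved to an equivalence by choosing the representation well. We make the most favorable assumption, that the transitions from any two states can be coupled so as to shrink their distance. The only remaining difficulty is that a coupling sees both states, whereas a map moves each state without seeing the other.

This difficulty turns out to be decisive. In our example a coupling halves the distance at every step, but every representation magnifies small discrepancies again and again. No representation makes the stationary state a function of the past environment.

In familiar cases the answer is positive. On an interval, the quantile maps realize all the optimal couplings at once. For the discrete metric, contraction implies uniform ergodicity, which Foss and Tweedie [8] relate to coalescing representations. Diaconis and Freedman [5] survey contracting random maps. Contracting couplings underlie path coupling [2] and coarse Ricci curvature [16].

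The earlier negative results known to us are of three kinds. A particular representation of an ergodic chain may fail; Doukhan and Truquet [6] give uniformly ergodic autoregressions of this type. All nonanticipating couplings of two copies may fail, as in Vershik's theory of filtrations [7], or be slow, as shown by Kumar and Ramesh [12]; this is excluded for a contraction. Closest to our work, Khot and Naor [10] used cosets of a linear code to show that the transportation metric over the discrete cube embeds badly in $L^1$. Thus a common sampling rule can lose a large factor in one step, for some pair of measures. We borrow their cosets. The new task is to make every representation meet such a pair repeatedly, at arbitrarily small scales, although the representation itself chooses the joint law of the two trajectories.

Theorem 1 is the positive result in finite dimension, assembled from known sampling methods. Lemmas 1 and 2 supply the combinatorial tools. Lemmas 3 and 4 give the basic properties of the example. Lemma 5 shows that two close trajectories have a definite chance to separate. Repetition of this chance gives Theorem 2, the main result. Theorem 3 is the finite version. The examples are built for the purpose and are not cluster processes.

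**2. Contractions as dynamical systems.** Let $(\Upsilon,d)$ be a compact metric space of diameter at most 1. The Wasserstein distance $\rho$ between two laws is the least expected distance over their couplings.

Following [3], a representation is *superstable* if the chain has an invariant law and there is a $\gamma>0$ such that, for all $x,y$,

$$d(X_t,Y_t)\le e^{-\gamma(t-W)}\quad\text{for all }t,$$

with an almost surely finite integer lag $W$. It has *exponential rate* if $W$ has an exponential tail, uniformly in $x,y$. By Theorem 1 of [3], the law of $X_t$ then converges exponentially fast in $\rho$.

DEFINITION 2. The kernel $P$ *contracts by* $\kappa<1$ if for all $x,y$ there is a coupling $(x',y')$ of $P(x,\cdot)$ and $P(y,\cdot)$ with $\mathbf E\,d(x',y')\le\kappa\, d(x,y)$. It *surely contracts* if the inequality holds with probability one, without the expectation.

If $P$ contracts by $\kappa$, then it acts on laws as a contraction for $\rho$, and $P^k$ contracts by $\kappa^k$. Hence all powers have the same unique invariant law $\pi$, and $\rho(P^t(x,\cdot),\pi)\le\kappa^t$.

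The space has *doubling dimension* at most $D$ if every ball is covered by $2^D$ balls of half its radius. The next proof combines the random partitions of [9] with the hierarchical sampling of [4, 11]; see also [1, 13].

THEOREM 1. *Suppose that $\Upsilon$ has doubling dimension at most $D$, where $D\ge1$, and that $P$ contracts by $\kappa$. If $D\kappa^k\le2^{-13}$, then $P^k$ has a representation that is superstable with exponential rate.*

PROOF. For $j\ge1$ let $r=2^{-j-2}$, and take a maximal set of centers at mutual distances at least $r$. Order the centers at random and choose $R$ uniformly in $[r,2r]$. Assign each point to the first center within distance $R$. The resulting cells have diameter at most $2^{-j}$.

If $d(a,b)\le r$, at most $2^{3D}$ centers can capture $a$ or $b$. List them by distance from $\{a,b\}$. For the $i$th to be the first that captures either point, it must precede the $i-1$ nearer ones. For it to capture just one point, $R$ must lie between its distances to $a$ and $b$. Summing $d(a,b)/(ri)$ over $i$ bounds the probability of separation by $16D2^jd(a,b)$. This bound is trivial if $d(a,b)>r$.

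Let $\mathcal Q_j$ be the common refinement of the first $j$ partitions. It separates $a$ and $b$ with probability at most $32D2^jd(a,b)$.

Give each cell $B$ of each $\mathcal Q_j$ an independent standard exponential variable $E_B$. To sample a law $\lambda$, descend from $\Upsilon$, always entering the subcell that minimizes $E_B/\lambda(B)$. Each cell is reached with probability $\lambda(B)$. The closures of the chosen cells therefore shrink to a point with law $\lambda$.

For probability vectors $u,v$, this rule selects the index $B$ for both with probability at least $\min(u_B,v_B)/\sum_{B'}\max(u_{B'},v_{B'})$. So the selections differ with probability at most $\|u-v\|_1$. Given the partitions, the descents for $\lambda$ and $\lambda'$ first part at level $j$ with probability at most

$$\sum_{A\in\mathcal Q_{j-1}}\min(\lambda(A),\lambda'(A))\sum_{B\subset A}\left|\frac{\lambda(B)}{\lambda(A)}-\frac{\lambda'(B)}{\lambda'(A)}\right|\le2\sum_{B\in\mathcal Q_j}|\lambda(B)-\lambda'(B)|.$$

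An optimal coupling shows that the right side has mean at most $128D2^j\rho(\lambda,\lambda')$. Summing over levels, the two samples are more than $\varepsilon$ apart with probability at most $512D\rho(\lambda,\lambda')/\varepsilon$.

Let $Fx$ be the sample from $P^k(x,\cdot)$. Integration of this tail bound gives

$$\mathbf E\,d(Fx,Fy)^{1/2}\le2\big(512D\kappa^kd(x,y)\big)^{1/2}\le\tfrac12\,d(x,y)^{1/2}.$$

Take $\gamma=\log2$ and the least admissible $W\ge0$. Markov's inequality gives $\mathbf P[W>w]\le\sum_{t>w}2^{-t}2^{(t-w)/2}\le3\cdot2^{-w}$. □

**3. Cosets and fingerprints.** The vertices of the cube $[0,1]^N$ form a group under addition modulo 2. The *weight* of a vertex is its number of ones. The group acts on the whole cube by $(z\oplus c)_i=|z_i-c_i|$. This action preserves the metric

$$\Delta(z,z')=\min\big(1,\ \|z-z'\|_1/\sqrt N\big).$$

Uniform points of two nearby cosets can be coupled so as to be close. The following coset lemma says that points chosen from short lists, fixed in advance, are usually far apart.

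LEMMA 1. *Let $1\le m\le N/64$. There is a subgroup $C$ of the vertices with the following property. Let $A$ be a set of vertices with at most $2^{m/4}$ points in each coset of $C$. Let $\xi$ be a uniform vertex, and let $\eta$ be an independent uniform vertex of weight $m$. Then, except with probability at most $(N+1)2^{-m/4}$, every point of $A\cap(\xi\oplus C)$ differs from every point of $A\cap(\xi\oplus\eta\oplus C)$ in at least $N/64$ coordinates.*

PROOF. Choose $C$ maximal among subgroups whose nonzero elements have weight greater than $N/32$. By maximality, each coset contains a vertex of weight at most $N/32$. The binary entropy of $1/32$ is less than $1/4$, so the number $2^r$ of cosets is at most $2^{N/4}$. The density $a=|A|2^{-N}$ is thus at most $2^{-N/2}$.

We use the small-set expansion theorem ([15], Section 9.5). If $z$ is a uniform vertex and $z'$ is obtained by flipping its coordinates independently with probability $\varepsilon\le1/2$, then

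$$\mathbf P[z\in A,\ z'\in A]\le a^{1/(1-\varepsilon)}\le a^{1+\varepsilon}.$$

Take $\varepsilon=m/N$. The most likely number of flips is $m$, so this number has probability at least $1/(N+1)$. Hence the probability that some $z\in A\cap(\xi\oplus C)$ has $z\oplus\eta\in A$ is at most

$$2^{-r}\sum_{z\in A}\mathbf P[z\oplus\eta\in A]\le(N+1)2^{-r}|A|\,a^{m/N}\le(N+1)2^{-m/4}.$$

Outside this event, let $z,z'$ be points of the two sets in the statement. Then $z\oplus z'\oplus\eta$ is a nonzero element of $C$. So $z\oplus z'$ has weight at least $N/32-m\ge N/64$. □

The fingerprint lemma detects a discrepancy with a test whose name has only $O(\log N)$ bits. Its proof is the usual reduction of randomness in communication complexity [14]. From now on $p=2^{-11}$ and $M=N^2$.

LEMMA 2. *Let $N\ge2^{24}$, and let $\mathcal K$ be a set with at most $2^{3N}$ elements. There are functions $h_i:\mathcal K\to\{0,1\}$ and $\varphi_i:[0,1]^N\to[0,1]$, for $1\le i\le M$, such that:*

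*(i) if $K\ne K'$, then $h_i(K)\ne h_i(K')$ for at least $pM$ indices;*

*(ii) each $\varphi_i$ is 1-Lipschitz for $\Delta$;*

*(iii) if the vertices $z,z'$ differ in at least $N/64$ coordinates, then $|\varphi_i(z)-\varphi_i(z')|\ge p$ for at least $pM$ indices.*

PROOF. A uniformly random function $h$ separates two given elements with probability $1/2$. Next let

$$\varphi(z)=\tfrac12+\tfrac12\cos\big(\theta+\sigma\cdot z/\sqrt N\big),$$

with $\theta\in\{0,\pi/2\}$ and $\sigma\in\{-1,1\}^N$ uniform and independent. This satisfies (ii). For vertices differing in $w\ge N/64$ coordinates,

$$\mathbf E(\varphi(z)-\varphi(z'))^2=\tfrac14\big(1-\cos^w(N^{-1/2})\big)\ge\tfrac14(1-e^{-1/128})\ge2p+p^2.$$

So the difference is at least $p$ with probability at least $2p$.

Draw $M$ independent copies of $h$ and of $\varphi$. By Hoeffding's inequality, (i) or (iii) fails with probability at most $(2^{6N}+2^{2N})e^{-2p^2M}$. This is less than 1, since $2p^2M\ge8N$. □

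**4. The conveyor chain.** A state of the chain is a sequence $x=(x_0,x_1,\ldots)$ of *jobs*, where $x_j$ has *age* $j$. At each step all jobs grow older and a new one is born. The new job consults the finished jobs and encodes what it finds as a point of a cube, using a random key. It then forgets everything except a coset and a fingerprint of the key. Later it samples a point of that coset, and finally it keeps only a fingerprint of the sample.

Each job has a *size* $n\ge1$. Its parameters are

$$N=2^{100n},\qquad m=2^n,\qquad q_n=n^{-1/2}-(n+1)^{-1/2}.$$

Its *pace* $s(n)$ is one plus the exponent of 2 in $n$, so that $s(n)\le1+\log_2n\le n$. Jobs of pace $k$ will be used against representations of $P^k$.

Let $I_n$ be the set of triples $(j,n',b)$ with $0\le j<n$, $1\le n'\le2^n$ and $1\le b\le400n'+3$. These sets increase with $n$, and $|I_n|\le2^{3n+9}$. A *probe* of size $n$ consists of coefficients $a_g\in\{1,\ldots,2^{12}\}$ for $g\in I_n$ and an offset $\theta\in\{0,\frac1{16},\ldots,\frac{15}{16}\}$. A *key* $K$ consists of a probe, a vertex $\xi$, and a vertex $\eta$ of weight $m$. There are at most $2^{3N}$ keys. For each size fix $C$, $h_i$ and $\varphi_i$ as in Lemmas 1 and 2.

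A job of size $n$ and age $j$ is in stage $\min(3,\lfloor j/s(n)\rfloor)$. It carries a label and a point, as in the table, where $i,i'\in\{1,\ldots,M\}$ and $h\in\{0,1\}$. Jobs in stage 3 are *finished*, and those in earlier stages are *unfinished*.

| Stage | Label | Point | Distance between points |
|---|---|---|---|
| 0 | a key $K$ | $z\in[0,1]^N$ | $\Delta$ |
| 1 | $(i,h)$ | an orbit $z\oplus C$ | least $\Delta$ between the orbits |
| 2 | $(i,h)$ | $z\in[0,1]^N$ | $\Delta$ |
| 3 | $(i,h,i')$ | $v\in[0,1]$ | usual distance |

The distance $d_j$ between jobs of age $j$ is defined as follows. For different sizes $n,n'$ it is $\max(1/n,1/n')$. For a common size $n$ it is $1/n$ if the labels differ, and otherwise $1/n$ times the distance between the points. Adjoin a *blank* job, at distance $1/n$ from all jobs of size $n$; it has no stage and never changes. The jobs of age $j$ now form a compact metric space. Let $\Upsilon$ be the product of these spaces, with

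$$d(x,y)=\sup_j2^{-j}d_j(x_j,y_j).$$

This space is compact and has diameter 1.

A triple $g=(j,n,b)$ defines a *reading* $g(x)\in[0,1]$. If $x_j$ is a finished job of size $n$, form the list consisting of the number 1, the point $v$, and the $400n+1$ binary digits of the label. Then $g(x)$ is the $b$th entry. Otherwise $g(x)=0$. This reading has Lipschitz constant at most $n2^j$.

Let $\|u\|$ be the distance from $u$ to the integers, and let $\chi(u)$ be $32\|u\|-1$ truncated to $[0,1]$. A probe of size $n$ defines the function

$$\psi(x)=\chi\Big(\theta+\tfrac12\sum_{g\in I_n}a_g\,g(x)\Big).$$

Its Lipschitz constant is at most $32\cdot2^{11}\cdot2^{3n+9}\cdot4^n=2^{5n+25}$.

DEFINITION 3. The *conveyor chain* moves from $x$ as follows, all choices being independent. The new job has size $n$ with probability $q_n$. It receives a uniform key and the point $(\psi(x)\eta)\oplus\xi$. Every old job gains one unit of age, and changes only if it enters a new stage.

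- On entering stage 1 it draws a uniform $i$, replaces $K$ by $(i,h_i(K))$, and replaces its point by the orbit of that point.
- On entering stage 2 it replaces the orbit by a uniform point $z$ of the orbit.
- On entering stage 3 it appends a uniform $i'$ to its label and replaces $z$ by $\varphi_{i'}(z)$.

The first property of the chain is the halving lemma.

LEMMA 3. *The conveyor chain surely contracts by $1/2$.*

PROOF. Give the two new jobs the same size and key. Their distance is at most $m2^{5n+25}N^{-1/2}d(x,y)\le d(x,y)/2$.

Consider two old jobs of the same age. If their sizes or labels differ, their distance cannot increase. Otherwise use the same $i$ or $i'$ for both. On entering stage 2, take closest representatives $z,z'$ of the two orbits, and use $z\oplus c$ and $z'\oplus c$ with one uniform $c\in C$. In each case the distance does not increase, while its weight $2^{-j}$ is halved. □

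Define the *depth* of a pair $(x,y)$ as the least $L$ such that $|g(x)-g(y)|\ge p$ for some $g\in I_L$. It is infinite if there is no such $L$. The Lipschitz bound on readings shows that

$$\text{depth at most }L\quad\text{implies}\quad d(x,y)\ge p\,4^{-L}.\tag{1}$$

The probe lemma gives two further facts about depth.

LEMMA 4. *Under any coupling, the depth increases by at most 1 in a step. If $(x,y)$ has depth at most $n$, then a uniform probe of size $n$ satisfies $\psi(x)=0$ and $\psi(y)=1$ with probability at least $1/160$.*

PROOF. Suppose the reading $(j,n',b)$ differs at $x$ and $y$. Then one of $x_j,y_j$ is finished and has size $n'$. The other is either finished too or of a different size. So the reading $(j+1,n',b)$ takes the same two values after the step. This proves the first claim.

For the second, write $\ell=\frac12\sum a_gg$. For some $g\in I_n$, the number $u=|g(x)-g(y)|/2$ lies in $[2^{-12},1/2]$. The characteristic function of $a_gu$ at $2\pi$ has modulus at most $1/(2^{12}\sin\pi u)\le1/2$. By independence of the coefficients,

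$$\mathbf E\cos2\pi(\ell(x)-\ell(y))\le1/2.$$

Since $0.9\cos(\pi/4)-0.1>1/2$, we have $\|\ell(x)-\ell(y)\|\ge1/8$ with probability at least $1/10$. On this event, one of the 16 offsets gives $\|\theta+\ell(x)\|\le1/32$, and hence $\|\theta+\ell(y)\|\ge3/32$. □

**5. Possible separation.** Fix $k\ge1$ and any representation of $P^k$, where $P$ is the conveyor chain. Each map $F_t$ performs $k$ steps.

The representation faces a choice when a large job is born. If it gives the two trajectories different keys, the first fingerprint may detect this. If it gives them the same key, that key is erased before the cosets are sampled, and the coset lemma applies. We must also rule out that it passes useful information to the later map through its choices for other jobs. A count of those choices does this. The result is the following splitting lemma.

LEMMA 5. *There are constants $c_k>0$ and $\Lambda_k$, depending only on $k$, with the following property. Let $L\ge\Lambda_k$. Suppose that $(x,y)$ has depth at most $L$ and that neither state has an unfinished job of size greater than $L$. Then $(X_4,Y_4)$ has depth at most $L/2$ with probability at least $c_kL^{-1/2}$.*

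PROOF. In each trajectory, call the first job born the *marked* job. Fix $n\in[200L,400L]$ with $s(n)=k$. A marked job of size $n$ is in stages 0, 1, 2, 3 after the maps $F_1,F_2,F_3,F_4$, respectively.

Let $G$ be the event that the marked job of $X$ has size $n$ and that its probe satisfies $\psi(x)=0$, $\psi(y)=1$. By Lemma 4, $\mathbf P[G]\ge q_n/160$. Given $G$, the vertices $\xi,\eta$ in its key have the distribution in Lemma 1, and they are independent of $F_3$. Let $E_1$ be the event that the two marked jobs are born with different sizes or different keys.

*Step 1. The other jobs are usually small.*

Let $E_2$ be the event that, in either trajectory, an unmarked job born in the first $2k$ steps has size greater than $L$. Within one trajectory, the sizes of these jobs are independent of the size and key of the marked job. On $G\setminus E_1$, the marked job of $Y$ also has size $n$ and a probe with $\psi(x)=0$, $\psi(y)=1$. That event for $Y$ also has probability $\mathbf P[G]$. Treating the trajectories separately, we obtain

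$$\mathbf P[(G\cap E_2)\setminus E_1]\le4kL^{-1/2}\,\mathbf P[G].\tag{2}$$

*Step 2. The third map has few possible inputs for each coset.*

Each of $x,y$ has at most $3L$ unfinished jobs, since all such jobs have age less than $3L$. In particular, $P^{2k}(x,\cdot)$ and $P^{2k}(y,\cdot)$ are purely atomic. Let $\mathcal S$ be the set of their atoms in which the marked job has size $n$ and holds a coset of vertices, while the other new jobs have size at most $L$.

A job of size at most $L$ makes one of at most $2^{5N_L}$ sequences of choices in its lifetime, where $N_L=2^{100L}$. These choices are its size, its key, the two indices, and a point of an orbit. The marked job is unfinished throughout the first $2k$ steps, so it affects no reading. The rest of the state is therefore determined by the initial state and the choices of at most $3L+2k$ other jobs. The marked job has $2M$ possible labels. Thus the number of states in $\mathcal S$ with a given marked coset is at most

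$$4M\,2^{5N_L(3L+2k)}\le2^{m/4}.\tag{3}$$

The inequality holds for large $L$, because $M=2^{200n}$, $m=2^n$ and $n\ge200L$.

*Step 3. Equal keys lead to distant points.*

Let $A$ be the set of points held by the marked job in $F_3w$, as $w$ ranges over $\mathcal S$. This set depends only on $F_3$. Almost surely each such point belongs to the marked coset of $w$. By (3), $A$ has at most $2^{m/4}$ points in each coset.

On $G\setminus(E_1\cup E_2)$, the marked jobs are born with the points $\xi$ and $\xi\oplus\eta$, and both $X_2$ and $Y_2$ lie in $\mathcal S$. Their points after $F_3$ therefore lie in $A\cap(\xi\oplus C)$ and $A\cap(\xi\oplus\eta\oplus C)$.

Let $E_3$ be the event that after $F_3$ both marked jobs have size $n$ and hold vertices differing in at least $N/64$ coordinates. Apply Lemma 1 conditionally on $F_3$ and $G$. Together with (2), it gives

$$\mathbf P[E_1\cup E_3\mid G]\ge1-4kL^{-1/2}-(N+1)2^{-m/4}\ge\tfrac12\tag{4}$$

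for large $L$.

*Step 4. The discrepancy is recorded.*

We work on $G$. If the marked sizes differ, then the reading $(4k-1,n,1)$ is 1 at $X_4$ and 0 at $Y_4$.

Suppose the sizes agree but the keys $K,K'$ differ. Given $F_1$, the index $i$ drawn by $X$ is uniform. With probability at least $p$ it satisfies $h_i(K)\ne h_i(K')$. The two labels then differ, whichever index $Y$ draws.

Suppose finally that $E_3\setminus E_1$ occurs, with vertices $z,z'$. Given $F_1,F_2,F_3$, the index $i'$ drawn by $X$ is uniform. With probability at least $p$ it satisfies $|\varphi_{i'}(z)-\varphi_{i'}(z')|\ge p$. Then either the labels differ or the final points differ by at least $p$.

In each successful case some reading $(4k-1,n,b)$ differs by at least $p$ at $X_4$ and $Y_4$. The depth is then at most $\max(4k,\lceil\log_2n\rceil)\le L/2$. By (4), this happens together with $G$ with probability at least $pq_n/320$.

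The events $G$ for different $n$ are disjoint. The admissible $n$ form a residue class modulo $2^k$ in $[200L,400L]$. For large $L$ their total mass $\sum q_n$ is at least a constant times $2^{-k}L^{-1/2}$. □

**6. Persistent separation.** Depth grows at a bounded speed, while the expected loss supplied by Lemma 5 is of order $\sqrt L$. This imbalance gives the main theorem.

THEOREM 2. *The conveyor chain has a compact state space and surely contracts by $1/2$, but none of its powers has a superstable representation.*

*More precisely, let $\pi$ be its invariant law. There is a set of pairs $(x,y)$ of full $\pi\otimes\pi$ measure with the following property. For every $k\ge1$ and every representation of $P^k$, almost surely*

$$\limsup_{T\to\infty}\frac1T\,\#\{t<T:\ d(X_t,Y_t)\le\varepsilon\}\le\frac{c_k'}{(\log(1/\varepsilon))^{1/4}}\tag{5}$$

*for all $0<\varepsilon<1/2$. The constant $c_k'$ depends only on $k$.*

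PROOF. Under $\pi$ the sizes at the various ages are i.i.d. with law $(q_n)$. Indeed $\pi=\pi P^t$, and after $t$ steps the $t$ youngest jobs are new. Since $\sum q_ns(n)<\infty$, the Borel–Cantelli lemma shows that almost every state has finitely many unfinished jobs. Two independent states have different sizes at infinitely many ages, so their depth is finite. Fix a pair with finite depth and finitely many unfinished jobs.

Let $L_r$ be the depth of $(X_{4r},Y_{4r})$, and fix an integer $\Lambda\ge\max(\Lambda_k,16)$. Call $r$ *busy* if $X_{4r}$ or $Y_{4r}$ has an unfinished job of size greater than $\Lambda$. Call $r$ *deep* if it is not busy and $L_r\ge\Lambda$.

The sizes born in each trajectory are i.i.d., and a job of size $n$ is unfinished for $3s(n)$ steps. By the strong law of large numbers, the busy indices have upper density at most

$$24k\sum_{n>\Lambda}q_ns(n)=O(k\Lambda^{-1/2}\log\Lambda).\tag{6}$$

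To count the deep indices, put

$$Z_r=\min\big((L_r-L_{r+1})^+,\ L_r^{3/4}\big).$$

Lemma 4 gives $L_{r+1}\le L_r+4k$. Consequently

$$\sum_{r<T}Z_r\le L_0+4kT,\qquad Z_r\le(L_0+4kr)^{3/4}.\tag{7}$$

Summation by parts shows that $\sum_{r\ge1}Z_r^2/r^2$ is bounded by a nonrandom constant. Let $\bar Z_r$ be the conditional mean of $Z_r$ given $F_1,\ldots,F_{4r}$. The strong law for square-integrable martingales gives $T^{-1}\sum_{r<T}(Z_r-\bar Z_r)\to0$ almost surely.

At a deep index, Lemma 5 applies with $L=L_r$, and $L_r/2\ge L_r^{3/4}$. Hence $\bar Z_r\ge c_k\Lambda^{1/4}$. By (7), the deep indices have upper density at most $4k/(c_k\Lambda^{1/4})$.

If $r$ is neither busy nor deep, then $L_r<\Lambda$. By Lemma 4 and (1),

$$d(X_t,Y_t)\ge p\,4^{-\Lambda-3k}\quad\text{for }4r\le t\le4r+3.$$

For small $\varepsilon$, take the largest $\Lambda$ for which this bound exceeds $\varepsilon$. Adding the two densities gives (5). The remaining $\varepsilon$ are covered by increasing $c_k'$.

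In particular $d(X_t,Y_t)$ almost surely fails to tend to zero, so the representation is not superstable. □

Since $\Upsilon$ is compact, the failure persists in every metric with the same topology. It also has a form that involves no metric.

COROLLARY 1. *Let $f(\cdot,U_t)$, $t\in\mathbf Z$, be any representation of a power of the conveyor chain. There is no measurable $\Phi$ such that $X_t=\Phi(U_t,U_{t-1},\ldots)$ satisfies $X_t=f(X_{t-1},U_t)$ almost surely.*

PROOF. The law of such an $X_t$ would be invariant, hence equal to $\pi$. Obtain $X_0^{(t)}$ by replacing the $U_j$ with $j\le-t$ by independent copies. Then $(X_0,X_0^{(t)})$ has the law at time $t$ of two trajectories started from $\pi\otimes\pi$.

The function $\Phi$ can be approximated in probability by functions of finitely many coordinates. So $d(X_0,X_0^{(t)})\to0$ in probability. The expectation of the proportion in (5) would therefore tend to 1 for every $\varepsilon$. By Fatou's lemma this contradicts (5). □

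**7. Finite chains.** The same mechanism gives a lower bound on the lag for finite chains. It also bounds the running time of coupling from the past [17], which has the same distribution as the time needed for all trajectories to meet.

THEOREM 3. *There is a constant $c>0$ such that, for every large $n$, there is an irreducible aperiodic chain on a metric space with $2^{O(n^4)}$ points having the following properties.*

*(i) It contracts by $1-1/(2n)$. A Markovian coupling makes any two copies agree at time $t$, except with probability at most $n^6e^{-t/(2n)}$.*

*(ii) There are two states whose trajectories, in every representation of the chain, meet by time $T$ with probability at most $Te^{-cn}$.*

PROOF. Take $N=n^4$ and $m=n$ for all jobs. Use pace 1, and keep only the ages $0,\ldots,n-1$. We make two further changes.

First, on entering stage 3 a job draws a uniform coordinate $i'\le N$ and keeps only the label $(i,h,i',z_{i'})$. Let $u(x)$ be a fixed-length binary encoding of $(x_3,\ldots,x_{n-1})$; it has $O(n\log n)$ bits.

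Second, a new job is blank with probability $9/10$. Otherwise it has a uniform key $(a,\xi,\eta)$, where $a$ is a binary vector as long as $u(x)$. Its point is $\xi\oplus(a\cdot u(x))\eta$, with the scalar product taken modulo 2. All points are now vertices or cosets, and Lemmas 1 and 2 apply for large $n$.

Let $d_j=1$ if the labels differ, counting blank as a label. Otherwise let $d_j$ be the Hamming distance between the points or cosets, divided by $N$, and zero if there is no point. Put

$$d(x,y)=n^{-2}\sum_{j<n}(n-j)\,d_j(x_j,y_j).$$

Distinct states are at a distance between $n^{-6}$ and 1.

Couple as in Lemma 3. The expected distance between old jobs does not increase, and their weights shrink by a factor of $1-1/n$ or less. The new jobs contribute at most $n^{-4}$. They contribute only if $u(x)\ne u(y)$, in which case $d(x,y)\ge n^{-2}$. The chain therefore contracts by $1-1/n+1/n^2$, which proves (i). Restrict it to the support of its invariant law, where it is irreducible and aperiodic.

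For (ii), suppose two states differ at an age between 3 and $n-4$. We claim that seven steps later they differ at age 3 with probability at least an absolute constant $c_0>0$.

With probability at least $(4/5)^3$, the first three new jobs are blank in both trajectories. Condition on the resulting states $x',y'$. They have no unfinished jobs, and $u(x')\ne u(y')$. Mark the next job. Let $G$ be the event that it is not blank in $X$ and that $a\cdot u(x')\ne a\cdot u(y')$. Then $\mathbf P[G]=1/20$. Given $G$, its point $z$ and its vertex $\eta$ are independent and uniform. If $Y$ has the same key, its point is $z\oplus\eta$.

The following job is blank in both trajectories with conditional probability at least $4/5$. In that case the map that samples the marked coset has at most $4M\le2^{m/4}$ possible inputs for each coset. Step 3 of Lemma 5 now applies. Given $G$, with probability at least $4/5-(N+1)2^{-m/4}\ge1/2$, the marked jobs are born with different labels or later hold vertices differing in at least $N/64$ coordinates. As in Step 4, the first discrepancy reaches the final label with probability at least $p$. The second does so with probability at least $1/64$. This proves the claim.

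Start from two states that differ at age 3, one being blank there and the other not. Divide time into trials of seven steps, and call a trial successful if it ends with a difference at age 3. Such a difference remains at an age of at most $n-4$ during the next $R=\lfloor n/7\rfloor-1$ trials. The trajectories can thus meet only after $R$ consecutive failures following the start or a success. The probability that this occurs by time $T$ is at most $T(1-c_0)^R$. □

For these chains, passing to a power as in Theorem 1 saves an exponential factor in the lag. We do not know whether a power is needed for superstability itself in finite doubling dimension.
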